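# Certifying Haar-random fermionic Gaussian states with linearly many copies (and the exact constant)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dangniam, Premcharoen, Sripech and Chotibut certify any $d$-mode pure fermionic Gaussian state from $O(d^2\epsilon^{-1})$ copies, using single-qubit measurements of which one is adaptive. Their numerics suggest that the Markov chain governing this protocol has spectral gap $\Theta(1/d)$ for a Haar-random Gaussian target, and they leave the proof open. We prove that the gap is $(4/3+o(1))/d$, except with probability $e^{-d^{\Omega(1)}}$. After one coin in the protocol is rebiased, such a target is certified from $(3/4+o(1))\,d\,\epsilon^{-1}\ln\delta^{-1}$ copies. This is optimal, constant included, among perfectly complete verification strategies that choose two qubits in advance and measure all others in the computational basis, even if the two are measured jointly. The proof shows that slow functions of the chain correspond to states with few quasi-particles, and that such states cannot concentrate on the rare configurations where local estimates fail.

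## I. Introduction

A worst-case guarantee says how many copies always suffice to certify a state. It can greatly overstate what most states require. For pure fermionic Gaussian states (fGSs), Ref. [1] reduces the cost of certification to the spectral gap $\gamma$ of the *certification walk*, the two-site Glauber dynamics of the target's computational-basis distribution. It proves $\gamma\ge 2/[d(d-1)]$, with equality for products of dimers.

Random targets appear to be easier. Exact computations for $d\le14$ give $\gamma\approx1/d$ for Haar-random fGSs, and Ref. [1] asks for a proof of this scaling. The difficulty is that $O(d^2)$ random parameters determine all $2^{d-1}$ amplitudes. A local defect, such as two modes forming a dimer once many others are measured, is too likely to be excluded everywhere by a union bound. Since the gap is a minimum over all functions, one must rule out a slow function living on the defects.

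*Results.* For a Haar-random fGS we prove (Theorem 1) that, with probability at least $1-e^{-d^c}$,

$$\left|d\gamma-\tfrac43\right|\le d^{-c},\tag{1}$$

where $c>0$ is an absolute constant and $d$ is large. We then determine how far the protocol can be improved on these targets within its own measurement model (Theorem 2). Allow any distribution for the two held-out qubits and any joint measurement on them, with the other qubits read in the computational basis. The best perfectly complete verification strategy of this kind needs

$$N=\left(\tfrac34+o(1)\right)\frac d\epsilon\ln\frac1\delta\tag{2}$$

copies to certify infidelity $\epsilon$ with confidence $1-\delta$. The protocol of Ref. [1] attains (2) if its parity test is run with probability $2/d$.

Section II discusses earlier work, Sec. III fixes notation, Sec. IV presents the theorems, and Sec. V lists open questions. The longer proofs are in the appendices.

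| Approach | Pure targets | Adaptive qubits | Copies |
|---|---|---|---|
| Fidelity witness [5], as analyzed in [1] | All fGSs | None | $O(d^3\epsilon^{-2})$ |
| Decision-tree basis [4] | All | Up to $d-1$ | $O(d\epsilon^{-1})$ |
| Certification walk [1] | All fGSs | One | $O(d^2\epsilon^{-1})$ |
| **This work** | Haar-typical fGSs | One | $(3/4+o(1))d\epsilon^{-1}$ |

*Table I. Guarantees that apply to Gaussian targets, with the factor $\ln\delta^{-1}$ omitted.*

## II. Related works

*Certification of typical states.* Huang, Preskill and Soleimanifar [3] introduced the reduction to Glauber dynamics and applied it to Haar-random states of the full Hilbert space. Coladangelo, Li, Slote and Wu [6] showed that the gap of that one-basis test is typically $O(1/d)$. Further measurement bases give constant copy complexity for the same ensemble [6–8]. Gaussian states have measure zero in that ensemble, so these results do not apply to them. Gupta, He and O'Donnell [4] guarantee a verification gap $1/d$ for every state, at the price of adaptivity throughout each copy.

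*Mixing for Gaussian distributions.* The bound of Ref. [1] rests on sector stability [9], which holds equally for dimers and so cannot by itself give (1). For Slater determinants, the down-up walk has a gap of order at least $1/d$ [10]. That walk chooses among all empty modes at once, and the comparison with the certification walk in Ref. [1] loses a factor of order $d$.

*Techniques.* Bravyi, Gosset and Liu [11] derived mixing from a Hamiltonian gap under a bound on amplitude ratios. Ref. [12] removed that assumption by changing the chain. We also use a parent Hamiltonian, but keep the chain and use all of the Hamiltonian's eigenspaces. Our duality argument is modeled on the Helffer–Sjöstrand representation [13]. Revealing sites one at a time is the martingale method of Lu and Yau [14], which also underlies spectral independence [15]. The replacement of a fluctuating jump rate by its mean follows the Boltzmann–Gibbs principle [16].

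## III. Notation and background

### A. Quantum state verification

A verification strategy is described by an acceptance operator $0\le\Omega\le1$ with $\Omega\psi=\psi$. This last condition is perfect completeness. The verifier accepts if all $N$ independent copies pass. Let $\gamma(\Omega)$ be one minus the second eigenvalue of $\Omega$. The least $N$ for which every state of infidelity at least $\epsilon$ is accepted with probability at most $\delta$ is [2]

$$N=\left\lceil\frac{\ln\delta}{\ln(1-\gamma(\Omega)\epsilon)}\right\rceil.\tag{3}$$

### B. Gaussian states and the certification walk

We use the standard Gaussian formalism [1,17], with annihilation operators $a_j$, Majorana operators $c_j,c_{d+j}$ and Gaussian unitaries $\Phi(O)$. A *Haar-random fGS* is $\psi=\Phi(O)|0\rangle$ with $O$ uniform in $\mathrm{SO}(2d)$. Its covariance matrix is $\Gamma=OJO^{\mathsf T}$, where $J$ is that of the vacuum. The odd ensemble is obtained by applying $c_1$.

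Almost surely, $\pi(x)=|\psi(x)|^2$ is positive on the whole parity sector, and we assume this throughout. Norms, inner products and variances of functions refer to $\pi$. The vector $f\psi$ has amplitudes $f(x)\psi(x)$, so $\|f\psi\|=\|f\|$. We write $x^j$ for $x$ with bit $j$ flipped, and $s_j=(-1)^{x_j}$.

For $S\subseteq[d]$, let $\mathsf E_S$ be conditional expectation given the bits outside $S$. The certification walk is $P=\binom d2^{-1}\sum_{j<l}\mathsf E_{\{j,l\}}$. Its Dirichlet form is $\mathcal E(f,g)=\langle f,(1-P)g\rangle$, and

$$\mathcal E(f):=\mathcal E(f,f)=\binom d2^{-1}\sum_{\{x,y\}:\,|x\oplus y|=2}\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)}\,|f(x)-f(y)|^2.\tag{4}$$

The gap is $\gamma=\inf_f\mathcal E(f)/\operatorname{Var}f$, and the relaxation time is $\tau=1/\gamma$. Theorem 1 of Ref. [1] states that every fGS satisfies

$$\tau\le\binom d2.\tag{5}$$

The symbols $\mathbb E$ and $\Pr$ refer to the random state. Positive absolute constants $c,C$ may change from line to line, and $d$ is sufficiently large. An event holds *with overwhelming probability* if its probability is at least $1-e^{-d^c}$.

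## IV. Results

### A. Protocol

We use the protocol of Ref. [1] with an adjustable coin. With probability $q$, measure all qubits in the computational basis and check the parity. Otherwise:

1. Choose a uniformly random pair of qubits, and measure the rest in the computational basis.
2. Measure the first qubit of the pair in the $X$ basis.
3. Test the second against its conditional target state.

The acceptance operator is $\Omega_q=q\Pi+(1-q)\Omega_0$, where $\Pi$ projects onto the target's parity sector. Ref. [1] shows that $\Omega_0$ commutes with $\Pi$ and has the same spectrum as $P$ on that sector. On the other sector, $\Omega_q\le1-q$. Hence

$$\min\{(1-q)\gamma,\ q\}\le\gamma(\Omega_q)\le(1-q)\gamma.\tag{6}$$

### B. Efficiency bound

**Theorem 1 (Typical spectral gap).** *There is $c>0$ such that, for all sufficiently large $d$, a Haar-random $d$-mode fGS of either parity satisfies $|d\gamma-4/3|\le d^{-c}$ with probability at least $1-e^{-d^c}$.*

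The constant has a simple origin. The walk selects a given mode with probability $2/d$. The conditional state of the selected pair assigns probabilities $p$ and $1-p$ to its two outcomes, with $p$ uniform on $[0,1]$. The mean conditional variance of $s_j$ is therefore $\mathbb E[4p(1-p)]=2/3$, and $s_j$ has Rayleigh quotient close to $4/(3d)$.

Showing that no function is appreciably slower takes three steps.

1. If $f$ is slow, then $f\psi$ has few quasi-particles above $\psi$. Such vectors have little weight on sets of rare configurations (Appendices B and C).
2. For a typical state, the covariance of any $f$ with the spins $s_j$ is bounded by its Dirichlet form, with the sharp constant (Appendix D).
3. We reveal the modes in random order. The second step controls typical conditional states, and the first controls the exceptions (Appendix E).

### C. Optimality

A *two-qubit holdout strategy* first draws a pair of qubits from any distribution, which may depend on the target. It measures the other qubits in the computational basis. It then applies an arbitrary accept/reject measurement to the pair, depending on the outcomes. It must accept the target with certainty. Every $\Omega_q$ is of this form.

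**Theorem 2.** *With overwhelming probability, a Haar-random fGS has the following properties.*

1. *Every two-qubit holdout strategy has $\gamma(\Omega)\le(4/3+d^{-c})/d$.*
2. *The strategy with $q=2/d$ has $\gamma(\Omega_q)\ge(4/3-d^{-c})/d$.*

*The optimal sample complexity in this class is therefore (2), uniformly for $0<\epsilon\le1$ and $0<\delta\le1/2$. The same conclusions hold simultaneously for all phase-dressed targets $\sum_xe^{i\theta(x)}\psi(x)|x\rangle$.*

*Proof.* Part 2 follows from (6) and Theorem 1.

For part 1, let $\mu$ be the distribution of the pair. Choose a mode $j$ that belongs to the pair with probability at most $2/d$. The vector $\chi=(s_j-\langle s_j\rangle)\psi$ is orthogonal to $\psi$.

On each branch, the rejection operator annihilates the conditional target. It is therefore at most the projector onto the orthogonal complement of that target. Pairs not containing $j$ never reject $\chi$, so

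$$\langle\chi|1-\Omega|\chi\rangle\le\sum_{l\ne j}\mu(\{j,l\})\,\|(1-\mathsf E_{\{j,l\}})s_j\|^2\le\frac2d\left(\frac23+d^{-1/4}\right).$$

The last inequality is Lemma 5(iii). Lemma 1 gives $\|\chi\|^2\ge1-d^{-1/5}$, which proves part 1.

Equation (3) now gives (2). The argument, like (6), depends on the target only through $\pi$, so it covers phase dressing. ∎

With the original fair coin, (6) gives $N=(3/2+o(1))\,d\epsilon^{-1}\ln\delta^{-1}$.

### D. Comparison with numerical results

The median value of $d\gamma$ reported in Ref. [1] is about $1.00$ at $d=14$. Our exponent $c$ is small, and Theorem 1 says nothing at that size.

The following explanation of the difference is heuristic and is not used in any proof. Treating the off-diagonal spin covariances as independent predicts a largest covariance eigenvalue near $1+\sqrt{2/d}$. This lowers the best Rayleigh quotient of a linear function by the same factor, and gives $d\gamma\approx0.97$ at $d=14$.

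## V. Summary and Discussion

Haar-typical Gaussian states can be certified with one adaptive qubit and linearly many copies. On these targets, neither optimizing the distribution of pairs nor entangling the last two qubits improves the leading constant in (2).

*Slater determinants.* Our proof uses invariance of the ensemble under bit flips, which fails at fixed particle number. The Rayleigh-quotient calculation suggests a gap $(2/3+o(1))/d$ at half filling. We have not proved this.

*Other bases.* Theorem 2 concerns computational-basis readout of $d-2$ qubits. It leaves open whether further bases give constant copy complexity for typical fGSs, as they do for Haar-random states [7,8].

## Appendix A: The Haar ensemble

We use five standard facts.

**(A1) Bit flips.** For fixed $y$, the distribution $\pi(\,\cdot\oplus y)$ is again that of a Haar-random fGS of the appropriate parity. To see this, apply the product of the $c_j$ with $y_j=1$.

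**(A2) Conditioning.** A *block* $(S,z)$ consists of a nonempty set of modes $S$ and values $z$ for the bits outside $S$. Its conditional state is a Haar-random fGS on $S$, independent of the marginal probability $\pi(z)$. Indeed, Gaussian unitaries on $S$ preserve the ensemble, commute with the measurement, and act transitively on the conditional states.

**(A3) Moments.** By rotational invariance, $\langle s_j\rangle=\Gamma_{j,d+j}$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{2d-1}$. For $d=2$, the probability of each allowed outcome is therefore uniform on $[0,1]$. Together with (A2), this also gives

$$\mathbb E\,\pi(x)^2=\prod_{k=2}^d\frac14\left(1+\frac1{2k-1}\right)\le d\,4^{1-d}.$$

**(A4) Concentration** [18, Theorem 5.17]. If $F(O)$ is $\Lambda$-Lipschitz in the Hilbert–Schmidt metric, then $\Pr[|F-\mathbb EF|\ge t]\le2e^{-cdt^2/\Lambda^2}$.

This applies with $\Lambda\le C$ to any $O(1)$-Lipschitz function of $\pi\in\ell^1$. Along a rotation with generator $h$, the $\ell^1$ speed of $\pi$ is at most twice the standard deviation of $\frac i4\sum h_{ab}c_ac_b$. By Wick's theorem, that is at most $C\|h\|_{\rm HS}$.

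**(A5) Coordinates** [19]. Almost every even fGS is proportional to

$$\psi_A=\exp\Big(\tfrac12\sum_{j,l}A_{jl}a_j^\dagger a_l^\dagger\Big)|0\rangle$$

for a complex antisymmetric matrix $A$. The invariant measure has Lebesgue density proportional to $\det(1+AA^\dagger)^{-(d-1)}=\|\psi_A\|^{-4(d-1)}$.

**Lemma 1.** *Let $\Sigma_{jl}=\operatorname{Cov}(s_j,s_l)$. Then $\|\Sigma-1\|\le d^{-1/5}$ with probability at least $1-e^{-d^{1/5}}$.*

*Proof.* Let $\Gamma_{[jl]}$ be the $2\times2$ block of $\Gamma$ joining modes $j$ and $l$. Wick's theorem gives $\Sigma_{jl}=\delta_{jl}-\det\Gamma_{[jl]}$. Consider the symmetric bilinear form

$$F(v,v')=\sum_{j,l}v_jv'_l\det\Gamma_{[jl]}.$$

By (A1) and (A3), its mean is $v\cdot v'/(2d-1)$. The columns of $\Gamma$ are unit vectors, so the gradient of $F$ in $\Gamma$ has squared norm

$$\sum_{j,l}v_j^2v_l'^2\|\Gamma_{[jl]}\|_{\rm HS}^2\le2\|v\|_\infty^2\|v'\|^2.$$

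Let $v'$ range over the unit ball, and $v$ over its intersection with $\{\|v\|_\infty\le d^{-1/4}\}$. By (A4), each pair satisfies $|F(v,v')|\le Cd^{-1/4}$ except with probability $e^{-10d}$. Each of the two convex bodies has a $1/4$-net, in its own norm, of size at most $9^d$. The bound therefore holds uniformly, with $2C$ in place of $C$, except with probability $e^{-d}$.

Also by (A4), all entries of $\Gamma$ have modulus at most $d^{-3/8}$, except with probability $Cd^2e^{-cd^{1/4}}$.

Write any unit vector as $v=v_0+v_1$, where $v_1$ contains the entries of modulus above $d^{-1/4}$. There are at most $\sqrt d$ of these, so $|F(v_1,v_1)|\le2d^{-3/4}\|v_1\|_1^2\le2d^{-1/4}$. The other terms of $F(v,v)$ are covered by the uniform bound. ∎

## Appendix B: Quasi-particles and the Dirichlet form

This appendix is deterministic. Give the span of the operators $a_j,a_j^\dagger$ the inner product $\{v^\dagger,w\}$, for which these $2d$ operators are orthonormal. The elements annihilating $\psi$ form a $d$-dimensional subspace $\mathcal A$. For an orthonormal basis $(b_r)$ of $\mathcal A$, the quasi-particle number operator is

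$$\mathcal N=\sum_rb_r^\dagger b_r.$$

Its kernel is spanned by $\psi$. On the parity sector of $\psi$, its eigenvalues are even integers in $[0,d]$.

For a string $u$ of the opposite parity, put $p_j(u)=\pi(u^j)/\sum_l\pi(u^l)$. We measure the unevenness of these distributions by

$$\kappa=\min_u\sum_j\min\{p_j(u),1/d\},\qquad M_j(x)=d\max_ip_j(x^i),\qquad H_t(x)=\sum_j\big(M_j(x)-t\big)_+.$$

**Lemma 2.** *For every $t\ge0$, every function $f$, and every vector $\eta$ in the parity sector of $\psi$,*

$$|\langle\eta|\mathcal N|f\psi\rangle|^2\le\frac{2d}\kappa\,\mathcal E(f)\Big[(1+t)\langle\eta|\mathcal N|\eta\rangle+2\sum_xH_t(x)|\eta(x)|^2\Big].$$

*Proof.* For $e\in\{a_j,a_j^\dagger\}_{j\in[d]}$, let $\hat e$ be its orthogonal projection onto $\mathcal A$. Each $\hat e$ has operator norm at most one, and $\sum_e\hat e^\dagger\hat e=\mathcal N$.

Given $u$ and $j$, exactly one $e\in\{a_j,a_j^\dagger\}$ has $\langle u|e\ne0$, and then $\langle u|e=\pm\langle u^j|$. Define $\zeta_j(u)=\pm\langle u|\hat e|\eta\rangle$ with the same sign. Expanding each $b_r$ in the operators $e$ gives, for every vector $\chi$,

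$$\sum_r\overline{\langle u|b_r|\eta\rangle}\,\langle u|b_r|\chi\rangle=\sum_j\overline{\zeta_j(u)}\,\chi(u^j).$$

Set $I_j(u)=\overline{\zeta_j(u)}\,\psi(u^j)$. The choices $\chi=\psi$ and $\chi=f\psi$ yield

$$\sum_jI_j(u)=0,\qquad\langle\eta|\mathcal N|f\psi\rangle=\sum_{u,j}I_j(u)f(u^j).\tag{7}$$

Fix $u$, and let $\omega$ be the probability vector proportional to $(\min\{p_l,1/d\})_l$. Since $\omega_l\le\min\{p_l,1/d\}/\kappa$, we have $\sum_l\omega_l^2\le1/(\kappa d)$ and $\sum_l\omega_l^2/p_l\le1/\kappa$. The first identity in (7) gives

$$\sum_jI_jf(u^j)=\sum_{j<l}(I_j\omega_l-I_l\omega_j)\big(f(u^j)-f(u^l)\big).$$

Moreover,

$$\sum_{j<l}|I_j\omega_l-I_l\omega_j|^2\left(\frac1{\pi(u^j)}+\frac1{\pi(u^l)}\right)\le2\sum_{j,l}|\zeta_j|^2\omega_l^2\left(1+\frac{p_j}{p_l}\right)\le\frac2{\kappa d}\sum_j(1+dp_j)|\zeta_j|^2.$$

Each edge in (4) has the form $\{u^j,u^l\}$ for exactly two strings $u$. Cauchy–Schwarz therefore gives

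$$|\langle\eta|\mathcal N|f\psi\rangle|^2\le\frac{2d}\kappa\,\mathcal E(f)\sum_{u,j}\big(1+dp_j(u)\big)|\zeta_j(u)|^2.\tag{8}$$

We have $\sum_{u,j}|\zeta_j(u)|^2\le\sum_e\|\hat e\eta\|^2=\langle\eta|\mathcal N|\eta\rangle$. It remains to bound the contribution of $(dp_j-t)_+$.

The amplitude $\langle u|\hat e|\eta\rangle$ depends only on the values of $\eta$ at neighbors of $u$. If $dp_j(u)>t'$, all these neighbors satisfy $M_j(x)>t'$. Summing over the two choices of $e$ gives

$$\sum_{u:\,dp_j(u)>t'}|\zeta_j(u)|^2\le2\sum_{x:\,M_j(x)>t'}|\eta(x)|^2.$$

Integrate over $t'>t$, sum over $j$, and substitute into (8). ∎

*Remark.* These objects also give a direct proof of (5), of the kind requested in Ref. [1]. The vector $(\langle u|b_r|f\psi\rangle)_r$ is the image of $(f(u^j)\psi(u^j))_j$ under a contraction that kills $(\psi(u^j))_j$. Hence

$$2\operatorname{Var}f\le\langle f\psi|\mathcal N|f\psi\rangle\le\sum_u\sum_{j<l}\frac{\pi(u^j)\pi(u^l)}{\sum_i\pi(u^i)}|f(u^j)-f(u^l)|^2\le d(d-1)\mathcal E(f).$$

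## Appendix C: Slow functions have few quasi-particles

**Lemma 3.** *For a Haar-random fGS:*

*(a) $\kappa\ge2^{-10}$ with probability at least $1-4^{-d}$.*

*(b) For every $x$ in the parity sector and every integer $n$ with $\ln d\le n\le d/8$,*

$$\Pr[H_{64n}(x)\ge64n^2]\le e^{-8n^2}.$$

*Proof.* (a) By (A1), take $u=0$. Number-conserving Gaussian unitaries act on the one-particle amplitudes as $\mathrm U(d)$, so $p(u)$ is uniform on the simplex.

If $\sum_j\min\{p_j,1/d\}<2^{-10}$, then some $g=\lceil d/2\rceil$ coordinates sum to less than $2^{-10}$. The sum of $g$ fixed coordinates is distributed as the $g$th smallest of $d-1$ independent uniform points in $[0,1]$. It is below $2^{-10}$ with probability at most $2^d2^{-10g}$. A union bound over coordinate sets and over $u$ gives $2^{3d}2^{-5d}=4^{-d}$.

(b) By (A1), take $x=0$, and use the coordinates (A5). The operators $\beta_i=a_i-\sum_lA_{il}a_l^\dagger$ span $\mathcal A$. The squared norm of the component of $\beta_i/\|\beta_i\|$ in mode $j$ is exactly $p_j(x^i)$.

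For a set $T$ of $r\le d/4$ modes, let $\mathcal A_T=\operatorname{span}\{\beta_i:i\in T\}$. Equivalently, $\mathcal A_T$ consists of the elements of $\mathcal A$ that contain no $a_l$ with $l\notin T$. Let $\lambda_T$ be the trace of the product of the projectors onto $\mathcal A_T$ and onto $\operatorname{span}\{a_j,a_j^\dagger:j\in T\}$. Then

$$\sum_{j\in T}\max_{i\in T}p_j(x^i)\le\lambda_T.\tag{9}$$

We claim that

$$\mathbb E\,e^{(d-2r)\lambda_T/2}\le2^{2r^2}.\tag{10}$$

*Reduction.* Split $A=\begin{pmatrix}A_0&B\\-B^{\mathsf T}&F\end{pmatrix}$ according to $T$ and its complement. Gaussian unitaries on $T$ preserve $\lambda_T$. They act transitively on the conditional state of the block $(T,0)$, whose coordinate is $A_0$. Thus $\lambda_T$ is independent of $A_0$. The densities of $A$ and $A_0$ are continuous and positive, and $\lambda_T$ is continuous, so we may compute its law at $A_0=0$. There $\lambda_T=\operatorname{Tr}Y$ with $Y=(1+BB^\dagger)^{-1}$.

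*Integrating out $F$.* By unitary invariance, suppose that $B$ couples each $i\in T$ to its own mode $i'\notin T$, with singular value $\sigma_i$. Expanding in number states gives

$$\|\psi_A\|^2=\sum_{y\subseteq T^c}|\operatorname{Pf}F_y|^2\prod_{i:\,i'\notin y}(1+\sigma_i^2)=\det(1+BB^\dagger)\,\|\psi_{DFD}\|^2.$$

Here $D$ is diagonal, with entry $(1+\sigma_i^2)^{-1/2}$ at $i'$ and $1$ elsewhere. The substitution $F'=DFD$ has real Jacobian $dF=\det(1+BB^\dagger)^{d-r-1}dF'$. By (A5), the density of $B$ is therefore proportional to $\det(1+BB^\dagger)^{-(d+r-1)}$.

*The law of $Y$.* Lebesgue measure on $B$ pushes forward to a multiple of $(\det W)^{d-2r}dW$ under $W=BB^\dagger$. Also $dW=(\det Y)^{-2r}dY$. So $Y$ has density proportional to $(\det Y)^{r-1}\det(1-Y)^{d-2r}$ on Hermitian matrices with $0<Y<1$.

Put $\nu=(d-2r)/2$ and $Z(\alpha)=\int(\det Y)^{r-1}\det(1-Y)^\alpha dY$. Then

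$$\mathbb Ee^{\nu\operatorname{Tr}Y}\le\mathbb E\det(1-Y)^{-\nu}=Z(\nu)/Z(2\nu).$$

Restrict the integral $Z(2\nu)$ to $Y<1/2$, rescale by two, and use $(1-y/2)^2\ge1-y$. This gives $Z(2\nu)\ge2^{-2r^2}Z(\nu)$ and proves (10).

*Conclusion.* Suppose $H_{64n}(x)\ge64n^2$. Take the indices with $M_j(x)>64n$, keeping only $n$ of them if there are more. Their values $M_j(x)$ sum to at least $64n^2$. Add a maximizing index $i$ for each, and pad to a set $T$ of size $r=2n$. By (9), $\lambda_T\ge64n^2/d$. Since $\nu\ge d/4$, Markov's inequality and a union bound over $T$ bound the probability by

$$d^{2n}\,2^{8n^2}e^{-16n^2}\le e^{-8n^2}.\qquad∎$$

Let $Q_K$ be the projector onto $\mathcal N\le K$ within the parity sector of $\psi$.

**Lemma 4 (Rare sets).** *Let $\mathcal B$ be a set of strings depending on $\psi$, with $\Pr[x\in\mathcal B]\le\varrho$ for every $x$. For $K\ge1$,*

$$\mathbb E\|1_{\mathcal B}Q_K\|^2\le d^{K+1}\sqrt\varrho.$$

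*Proof.* Take $\psi$ even. The range of $Q_K$ has an orthonormal basis of at most $2d^K$ vectors $\Phi(O)|w\rangle$, with $|w|\le K$ even. Each is a Haar-random fGS. By Cauchy–Schwarz and (A3),

$$\mathbb E\big[1_{x\in\mathcal B}\,|\langle x|\Phi(O)|w\rangle|^2\big]\le\sqrt{\varrho d}\;2^{1-d}.$$

Sum over $x$ and $w$, and bound the operator norm by the Hilbert–Schmidt norm. ∎

**Proposition 1.** *Let $\ln d\le K\le d$. With probability at least $1-e^{-K}$, every $f$ satisfies*

$$\|(1-Q_K)f\psi\|^2\le C\sqrt{\frac{\ln d}K}\;d\,\mathcal E(f),\qquad\operatorname{Var}f\le CK(\ln d)\,d\,\mathcal E(f).\tag{11}$$

*Proof.* For $i\ge0$ with $K_i:=2^iK\le2d$, put $n_i=\lceil\sqrt{K_i\ln d}\,\rceil$ and $\mathcal B_i=\{x:H_{64n_i}(x)\ge64n_i^2\}$. Lemmas 3 and 4 give $\mathbb E\|1_{\mathcal B_i}Q_{K_i}\|^2\le d^{1-3K_i}$. With probability at least $1-e^{-K}$, all these squared norms are at most $d^{-2}$, and $\kappa\ge2^{-10}$.

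We always have $H_t\le d^2$. On this event, Lemma 2 with $t=64n_i$ therefore gives, for $\eta$ in the range of $Q_{K_i}$,

$$|\langle\eta|\mathcal N|f\psi\rangle|^2\le Cd\,\mathcal E(f)\left[n_i\langle\eta|\mathcal N|\eta\rangle+n_i^2\|\eta\|^2\right].$$

Let $\chi_0$ be the component of $f\psi$ with $0<\mathcal N\le K$. For $i\ge1$, let $\chi_i$ be its component with $K_{i-1}<\mathcal N\le K_i$. Choose $\eta=\mathcal N^{-1}\chi_i$, so that the left side equals $\|\chi_i\|^4$. We obtain

$$\|\chi_0\|^2\le Cn_0^2\,d\,\mathcal E(f),\qquad\|\chi_i\|^2\le C\left(\frac{n_i}{K_i}+\frac{n_i^2}{K_i^2}\right)d\,\mathcal E(f)\quad(i\ge1).$$

The factor in parentheses is at most $C\sqrt{\ln d/K_i}$. Summing over $i\ge1$ gives the first bound. The second follows from $\operatorname{Var}f=\sum_{i\ge0}\|\chi_i\|^2$. ∎

## Appendix D: The sharp bound for linear functions

Let $\operatorname{Av}_k$ denote the average over blocks $(S,z)$, with $S$ uniform of size $k$ and $z$ drawn from $\pi$. A subscript $z$ refers to the conditional state and its own $k$-mode walk. For $k\ge2$ we have $\operatorname{Av}_k\mathcal E_z(f)=\mathcal E(f)$, so (5) gives

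$$\operatorname{Av}_k\operatorname{Var}_zf\le k^2\mathcal E(f).\tag{12}$$

For any family of functions $e_z$ on the blocks, Cauchy–Schwarz gives

$$|\operatorname{Av}_k\operatorname{Cov}_z(f,e_z)|^2\le\mathcal E(f)\,\operatorname{Av}_k\big[\tau_z\operatorname{Var}_ze_z\big].\tag{13}$$

Fix $m=\lfloor d^{1/8}\rfloor$ and $h=\lfloor m^{1/4}\rfloor$. For $j\ne l$, define

$$y_{jl}=(1-\mathsf E_{\{j,l\}})s_j=2s_j\,\frac{\pi(x^{jl})}{\pi(x)+\pi(x^{jl})},\qquad g_{jl}=s_j-\tfrac32y_{jl}.$$

Both functions are bounded by $2$ in modulus.

**Lemma 5.** *With overwhelming probability, the following hold for all indices and all sets $U$ with $|U|\le h$:*

*(i) $|\langle\mathsf E_Ug_{jl},\mathsf E_Ug_{j'l'}\rangle|\le d^{-1/4}$ if $j\ne j'$;*

*(ii) $\|\mathsf E_Ug_{jl}\|^2\le Ch^{-1/2}$ if $|U|=h$ and $j,l\notin U$;*

*(iii) $\big|\|y_{jl}\|^2-\tfrac23\big|\le d^{-1/4}$ and $|\langle y_{jl},y_{lj}\rangle|\le d^{-1/4}$.*

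*Proof.* Each inner product has the form $\sum_z\alpha_z\alpha'_z/\pi(z)$. Here $z$ ranges over the bits outside $U$, with $U=\varnothing$ in (iii). The number $\alpha_z$ is the sum of $\pi g$ or $\pi y$ over the strings extending $z$, so $|\alpha_z|,|\alpha_z'|\le2\pi(z)$.

The map $(\alpha,\alpha',p)\mapsto\alpha\alpha'/p$ has bounded derivatives on this convex cone. So does $(p,p')\mapsto pp'/(p+p')$ on the positive quadrant. Each inner product is therefore $O(1)$-Lipschitz in $\pi\in\ell^1$. By (A4) and a union bound over $d^{O(h)}$ choices, all are within $d^{-1/4}$ of their means with overwhelming probability. It remains to compute the means.

For (i), flip bit $j$ and one bit outside $\{j,j'\}$. This preserves the ensemble and reverses the sign of the inner product, so its mean is zero. The same argument applies to $\langle y_{jl},y_{lj}\rangle$. By (A2) and (A3), $\mathbb E\|y_{jl}\|^2=\int_0^14p(1-p)\,dp=2/3$.

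For (ii), (A2) lets us compute the mean in a Haar-random state on the $h+2$ modes $U\cup\{j,l\}$. There $z=(x_j,x_l)$ takes four values, and $\|\mathsf E_Ug_{jl}\|^2\le2\sum_z|\alpha_z|$. Explicitly,

$$\alpha_z=\pm\sum_w\pi(w)\big[p_w-3p_w(1-p_w)\big],$$

where $w$ ranges over the values of $x_U$ compatible with $z$, and $p_w=\pi(z\mid w)$. Each $p_w$ is uniform and independent of $\pi(w)$, so $\mathbb E\alpha_z=0$. Applying (A4) on $h+2$ modes gives $\mathbb E|\alpha_z|\le Ch^{-1/2}$. ∎

**Proposition 2.** *There is $c_1\in(0,1)$ such that, with probability at least $1-e^{-d^{c_1}}$, every real $f$ satisfies*

$$\sum_{j=1}^d\frac{\operatorname{Cov}(f,s_j)^2}{\operatorname{Var}s_j}\le\left(\tfrac34+d^{-c_1}\right)d\,\mathcal E(f).\tag{14}$$

*Proof.* Call a $k$-mode state *regular* if $\|\Sigma-1\|\le k^{-1/5}$ and $\tau\le k^{17/16}$. By Lemma 1 and Proposition 1 with $K=k^{1/20}$, a Haar-random state is irregular with probability at most $2e^{-k^{1/20}}$. By (A2) and Markov's inequality, with overwhelming probability

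$$\operatorname{Av}_k1_{\rm irregular}\le d^{-10}\qquad(m\le k\le d).\tag{15}$$

Assume (15) and the conclusions of Lemma 5. In particular, $\psi$ itself is regular. Fix a unit vector $v\in\mathbb R^d$, and put $\ell_S=\sum_{j\in S}v_js_j$ and $\ell=\ell_{[d]}$. Note that $\operatorname{Av}_k\|v_S\|^2=k/d$.

**Step 1: Reduction to blocks of size $m$.** Define $G_k=k^{-1}\operatorname{Av}_k\operatorname{Cov}_z(f,\ell_S)$, so that $\operatorname{Cov}(f,\ell)=dG_d$. On a block of size $k$, let

$$e_z=\sum_{l\in S}\mathsf E_{S\setminus\{l\}}\ell_S-\ell_S.$$

Apply the law of total covariance with respect to $x_l$, sum over $l\in S$, and average over blocks. The result is

$$G_k-G_{k-1}=\frac{\operatorname{Av}_k\operatorname{Cov}_z(f,e_z)}{k(k-1)}.$$

Up to a constant, $e_z$ is linear in the spins, with coefficient vector $\big((\operatorname{diag}\Sigma_z)^{-1}\Sigma_z-1\big)v_S$. On regular blocks, therefore, $\operatorname{Var}_ze_z\le Ck^{-2/5}\|v_S\|^2$. On every block, $|e_z|\le d^2$ and $\tau_z\le d^2$. Hence (15) gives

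$$\operatorname{Av}_k\big[\tau_z\operatorname{Var}_ze_z\big]\le Ck^{17/16-2/5}\,\frac kd+d^{-4}\le\frac{Ck^{5/3}}d.$$

Using (13) and summing over $k>m$, we obtain

$$|\operatorname{Cov}(f,\ell)-dG_m|\le Cm^{-1/6}\sqrt{d\,\mathcal E(f)}.\tag{16}$$

**Step 2: The main term.** For $|S|=m$, put

$$\Delta_S=\binom m2^{-1}\sum_{\{j,l\}\subseteq S}(1-\mathsf E_{\{j,l\}}),\qquad g_S=\sum_{j\in S}\frac{v_j}{m-1}\sum_{l\in S\setminus\{j\}}g_{jl}.$$

The definitions give $\ell_S=\frac{3m}4\Delta_S\ell+g_S$. Also $(1-\mathsf E_S)\Delta_S=\Delta_S$, and the average of $\Delta_S$ over $S$ is $1-P$. Thus

$$dG_m=\frac{3d}4\,\mathcal E(f,\ell)+\frac dm\operatorname{avg}_S\langle f,(1-\mathsf E_S)g_S\rangle.\tag{17}$$

By Lemma 5(iii),

$$\mathcal E(\ell)=\binom d2^{-1}\sum_{j<l}\|v_jy_{jl}+v_ly_{lj}\|^2\le\frac4{3d}\big(1+Cd^{-1/4}\big).\tag{18}$$

By Cauchy–Schwarz, the first term of (17) has modulus at most $(1+Cd^{-1/4})\sqrt{\frac34d\,\mathcal E(f)}$.

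**Step 3: The fluctuation term.** Choose $U\subset S$ uniformly of size $h$, and split

$$(1-\mathsf E_S)g_S=(1-\mathsf E_U)g_S+(1-\mathsf E_S)\mathsf E_Ug_S.\tag{19}$$

Expand $\|g_S\|^2$ and $\|\mathsf E_Ug_S\|^2$ in the coefficients $v_j$. By Lemma 5(i), the terms with $j\ne j'$ contribute at most $md^{-1/4}\|v_S\|^2\le\|v_S\|^2/m$.

For the terms with $j=j'$, use convexity in $l$. We always have $\|\mathsf E_Ug_{jl}\|\le\|g_{jl}\|\le2$. Lemma 5(ii) applies unless $U$ meets $\{j,l\}$, which has probability at most $2h/m$. Therefore

$$\operatorname{avg}_S\|g_S\|^2\le\frac{Cm}d,\qquad\operatorname{avg}_{S,U}\|\mathsf E_Ug_S\|^2\le Cm^{-1/8}\,\frac md.$$

For the first term of (19), move $1-\mathsf E_U$ onto $f$ and apply (12) with $k=h$. Its contribution to (17) is at most

$$\frac dm\sqrt{h^2\mathcal E(f)}\,\sqrt{Cm/d}\le Cm^{-1/4}\sqrt{d\,\mathcal E(f)}.$$

For the second term, apply (13) to $\operatorname{avg}_U\mathsf E_Ug_S$. On irregular blocks, use (15) and $|g_S|\le2\sqrt m$. The contribution is at most

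$$\frac dm\sqrt{\mathcal E(f)}\left(Cm^{17/16-1/8}\,\frac md+d^{-4}\right)^{1/2}\le Cm^{-1/32}\sqrt{d\,\mathcal E(f)}.$$

Together with (16) and (17), these estimates show that

$$\operatorname{Cov}(f,\ell)^2\le\left(\tfrac34+Cm^{-1/32}\right)d\,\mathcal E(f)$$

for all $f$ and all unit vectors $v$. Maximize over $v$ and use $\operatorname{Var}s_j\ge1-d^{-1/5}$. This gives (14) for a sufficiently small $c_1$. ∎

## Appendix E: Proof of Theorem 1

*Upper bound.* Apply (18) to $\ell=s_1$, and use Lemma 1. With overwhelming probability,

$$\gamma\le\frac{\mathcal E(s_1)}{\operatorname{Var}s_1}\le\frac{4/3+Cd^{-1/5}}d.$$

*Lower bound.* Put $k_0=\lceil d^{1/4}\rceil$ and $K=d^{c_1/8}$. Call a block of size $k>k_0$ *bad* if its conditional state violates (14), with $k$ in place of $d$, for some function. Let $\mathcal B_S$ be the set of strings that lie in bad blocks on $S$.

By (A2) and Proposition 2, $\Pr[x\in\mathcal B_S]\le e^{-d^{c_1/4}}$. Since $K\ln d=o(d^{c_1/4})$, Lemma 4 and Markov's inequality show that, with overwhelming probability,

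$$\sum_{k>k_0}\operatorname{avg}_{|S|=k}\|1_{\mathcal B_S}Q_K\|^2\le\frac1d.\tag{20}$$

Assume (20) and (11), and let $f$ be real with mean zero.

Choose a uniformly random chain $[d]=S_d\supset S_{d-1}\supset\cdots$ with $|S_k|=k$. The operators $D_k=\mathsf E_{S_{k-1}}-\mathsf E_{S_k}$ are mutually orthogonal projections. Averaging over the chain gives

$$\operatorname{Var}f=\operatorname{Av}_{k_0}\operatorname{Var}_zf+\operatorname{avg}\sum_{k>k_0}\|D_kf\|^2.\tag{21}$$

By (12), the first term is at most $k_0^2\mathcal E(f)$.

Within a block $(S_k,z)$, the mean square of $D_kf$, averaged over the next revealed mode, is

$$\frac1k\sum_{j\in S_k}\frac{\operatorname{Cov}_z(f,s_j)^2}{\operatorname{Var}_zs_j}.$$

If the block is not bad, this is at most $(3/4+k_0^{-c_1})\mathcal E_z(f)$. Such blocks therefore contribute at most $(3/4+k_0^{-c_1})\,d\,\mathcal E(f)$ to (21).

For the bad blocks, write $f=f_<+f_>$ with $f_<\psi=Q_Kf\psi$. The indicator of $\mathcal B_{S_k}$ depends only on the bits outside $S_k$, so it commutes with $D_k$. Hence

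$$\|1_{\mathcal B_{S_k}}D_kf_<\|\le\|1_{\mathcal B_{S_k}}f_<\|\le\|1_{\mathcal B_{S_k}}Q_K\|\,\|f\|.$$

Orthogonality gives $\sum_k\|D_kf_>\|^2\le\|f_>\|^2$. By (20) and (11), the bad blocks contribute at most

$$\frac2d\operatorname{Var}f+C\sqrt{\frac{\ln d}K}\;d\,\mathcal E(f).$$

Substituting into (21), we obtain

$$\left(1-\frac2d\right)\operatorname{Var}f\le\left(\frac34+\frac{k_0^2}d+k_0^{-c_1}+C\sqrt{\frac{\ln d}K}\right)d\,\mathcal E(f).$$

Every error term is at most a negative power of $d$. Since $f$ was arbitrary, $d\gamma\ge4/3-d^{-c}$. The odd ensemble follows from (A1). ∎
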